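\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,cite,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigo}{\mathcal O}
\newcommand{\tp}{{\rm T}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\iu}{{\rm i}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[A condition number theorem for defectivity]{A condition number theorem for the distance to defectivity}
\author{Claude}
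\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A18, 65F15, 65F35, 30C55}

\keywords{Wilkinson problem, distance to defectivity, condition number, group inverse, pseudospectrum, univalent function.}

\begin{abstract}
Let $A$ be an $n\times n$ matrix with distinct eigenvalues $\lambda_i$, and let $w(A)$ be its distance from the set of complex defective matrices. We prove that first-order perturbation data determine $w(A)$ up to a factor independent of $n$ and $A$. If $\kappa_i$ is the condition number of $\lambda_i$ and $G_i$ is the group inverse of $A-\lambda_iI$, then
\[
1\le w(A)\Big(\max_i\|G_i\|_2+4\max_{i\ne j}\frac{\kappa_i+\kappa_j}{|\lambda_i-\lambda_j|}\Big)\le 18\;.
\]
The constants $1$ and $18$ are optimal, and neither term can be dropped. Thus the Wilkinson distance is, up to absolute constants, the reciprocal of the condition number of the spectral decomposition. We also bound the variation of an eigenvalue, of its spectral projector and of its condition number under every perturbation of norm less than $w(A)$. These bounds are sharp and do not involve $n$. In particular, a perturbation of norm $\rho\,w(A)$, $\rho<1$, multiplies $\kappa_i$ by at most $(1+\rho)/(1-\rho)^3$. A two-sided estimate with constant $34$ holds for the distance to a multiple eigenvalue in every induced norm, and for complex perturbations of the form $B\Delta C$. For real perturbations and general sparsity patterns we obtain only the lower bound on the distance.
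\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

Consider a matrix $A\in\C^{n\times n}$, $n\ge2$, whose eigenvalues $\lambda_1,\dots,\lambda_n$ are distinct. Its distance to defectivity, or Wilkinson distance, is
\begin{equation}
\label{eq:w}
w(A)=\inf\{\|E\|_F\colon E\in\C^{n\times n},\ A+E\ \mbox{is defective}\}\;.
\end{equation}
By the results of Alam and Bora \cite{AB05} and of Alam, Bora, Byers and Overton \cite{ABBO11}, it is also true that
\begin{equation}
\label{eq:w2}
w(A)=\min\{\|E\|_2\colon E\in\C^{n\times n},\ A+E\ \mbox{has a multiple eigenvalue}\}\;,
\end{equation}
and this is the form we shall use. Let $x_i$ and $y_i$ be unit right and left eigenvectors for $\lambda_i$, with $y_i^Hx_i>0$. The condition number of $\lambda_i$, its spectral projector and the group inverse (reduced resolvent) of $A-\lambda_iI$ are
\[
\kappa_i=\frac1{y_i^Hx_i}\;,\qquad P_i=\kappa_i\,x_iy_i^H\;,\qquad G_i=\sum_{j\ne i}\frac{P_j}{\lambda_j-\lambda_i}\;.
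\]
The number $\kappa_i$ governs the first derivative of the eigenvalue, and the matrix $G_i$ governs that of the eigenvectors \cite{MS88}. We set
\begin{equation}
\label{eq:gh}
g=\max_i\|G_i\|_2\;,\qquad h=\max_{i\ne j}\frac{\kappa_i+\kappa_j}{|\lambda_i-\lambda_j|}\;,\qquad \Gamma(A)=g+4h\;.
\end{equation}

For linear systems, the condition number is the reciprocal of the relative distance to singularity. The study of $w(A)$ grew out of the search for a counterpart of this fact for eigenvalue problems. Ruhe \cite{Ru70}, Kahan \cite{Ka72} and Wilkinson \cite{Wi72} showed that an ill-conditioned eigenvalue forces $w(A)$ to be small. Wilkinson's bound is $w(A)\le\|A\|_2/\sqrt{\kappa_i^2-1}$, and it can overestimate the distance by an arbitrary factor, already for nearly normal matrices. The question was pursued in \cite{Wi84,De83}, and Demmel \cite{De87} placed it in a general theory of distances to ill-posed problems; see \cite{Al06,ABBO11} for accounts of the known bounds. In the other direction, the Bauer--Fike inclusion \cite{BF60} gives $w(A)\ge1/(nh)$. Quantitative perturbation theory, in the form given by Kloeckner \cite{Kl19}, keeps $\lambda_i$ simple up to a radius of order $1/(\kappa_i\|G_i\|_2)$. The first of these lower bounds can lose a factor of order $n$, and the second a factor of order $\kappa_i$.

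Exact characterizations of $w(A)$ are due to Malyshev \cite{Ma99} and to Alam and Bora \cite{AB05}; see also \cite{BLO07} and the recent survey \cite{NP26}. They express the distance through a global optimization or saddle point problem in the complex plane, and they do not relate it to the conditioning of $A$. Fast local methods for these problems are given in \cite{ABBO11,FS12}.

Our starting point is the method of Butt\`a, Guglielmi, Manetta and Noschese \cite{BGMN14}. They follow an eigenvalue of $A+E$ and minimize the reciprocal $|y^Hx|$ of its condition number over $\|E\|_F=\eps$. They then increase $\eps$ until the minimum $r(\eps)$ is close to zero. Two estimates of $w(A)$ appear in this procedure. One is $1/h$, which is used, as in \cite{ABBO11}, to choose the pair of eigenvalues expected to coalesce. The other is a square-root extrapolation of $r(\eps)$, which at $\eps=0$ gives $1/(2\|S_i\|_F)$, where $S_i=y_iy_i^HG_i^H+G_i^Hx_ix_i^H$. We shall see that each of them can be wrong by an unbounded factor.

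The aim of this paper is to show that the two ingredients of these estimates, $h$ and the group inverses, together determine the distance. We prove in Theorem \ref{th:main} that
\begin{equation}
\label{eq:intro}
\frac1{\Gamma(A)}\le w(A)\le\frac{18}{\Gamma(A)}\;.
\end{equation}
Both constants are optimal. To our knowledge, this is the first two-sided estimate of $w(A)$ by first-order data whose constants depend neither on $n$ nor on the nonnormality of $A$. It is a property of the spectrum as a whole: the analogous statement for a single eigenvalue is false.

Our second result describes what happens below the threshold $w(A)$. If $\|E\|_2=\rho\,w(A)$ with $\rho<1$, then the eigenvalue $\lambda_i(E)$ of $A+E$ which continues $\lambda_i$, and its condition number $\kappa_i(E)$, satisfy
\begin{equation}
\label{eq:intro2}
|\lambda_i(E)-\lambda_i|\le\frac{\kappa_i\|E\|_2}{(1-\rho)^2}\;,\qquad \kappa_i(E)\le\kappa_i\,\frac{1+\rho}{(1-\rho)^3}\;.
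\end{equation}
These inequalities are sharp for every $\rho$. The second one controls the function $r(\eps)$ of \cite{BGMN14} on the whole interval $[0,w(A))$.

The proofs use two ideas. Along a rank-one direction a simple eigenvalue is either constant or a univalent function of the perturbation parameter, so that the theorems of Bieberbach and Koebe apply. This observation is modelled on Smale's use of univalent functions for the inverse branches of a polynomial \cite{Sm81}. It gives the upper bound in \eqref{eq:intro} and, combined with the automorphisms of the matrix ball, the inequalities \eqref{eq:intro2}. The lower bound in \eqref{eq:intro} comes from using the maximum principle for the resolvent twice, outside and inside a family of disjoint discs.

The lower bound in \eqref{eq:intro} and the inequalities \eqref{eq:intro2} remain valid when $E$ is restricted to any structure, in particular to real matrices. In these statements $w(A)$ is always the complex distance \eqref{eq:w}. We do not claim an upper bound for the real-structured distance of \cite{BGMN14}.

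Section \ref{sec:2} treats rank-one perturbations, and Section \ref{sec:3} contains the resolvent estimate. We prove \eqref{eq:intro} in Section \ref{sec:4} and \eqref{eq:intro2} in Section \ref{sec:5}. The examples of Section \ref{sec:6} establish the optimality statements. Section \ref{sec:7} extends the two-sided estimate to other norms and to a class of structured perturbations.

\section{Rank-one perturbations}
\label{sec:2}

We write $\|\cdot\|$ for the $2$-norm, $\Lambda(A)$ for the spectrum, $\D(z,s)$ for the open disc with center $z$ and radius $s$, and $\D=\D(0,1)$. Singular values are numbered in decreasing order. If $\lambda$ is a simple eigenvalue of $A$, with projector $P$ and group inverse $G$, then
\begin{equation}
\label{eq:laurent}
(zI-A)^{-1}=\frac P{z-\lambda}-G+\bigo(z-\lambda)\;.
\end{equation}
Along a smooth path $A+E(t)$ we have \cite[Chapter II]{Kato}
\begin{equation}
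\label{eq:der}
\dot\lambda=\tr(P\dot E)\;,\qquad \dot P=-G\dot EP-P\dot EG\;.
\end{equation}

We need the following classical facts, which involve the Koebe function
\[
K(\tau)=\frac\tau{(1-\tau)^2}\;,\qquad K'(\tau)=\frac{1+\tau}{(1-\tau)^3}\;,\qquad \frac{K''(\tau)}{K'(\tau)}=\frac{4+2\tau}{1-\tau^2}\;.
\]

\begin{theorem}[{\cite[Chapter 2]{Du83}, \cite{dB85}}]
\label{th:univ}
The injective holomorphic functions $\phi(\tau)=\tau+a_2\tau^2+\cdots$ on $\D$ form a compact family for locally uniform convergence. Each of them has the following properties.
\begin{enumerate}
\item[1)] (Bieberbach) $|a_2|\le2$, and $a_2=2$ only if $\phi=K$.
\item[2)] (Koebe) $\phi(\D(0,\rho))\supset\D(0,\rho/(1+\rho)^2)$ for $0<\rho\le1$.
\item[3)] (de Branges) $|a_k|\le k$ for all $k$.
\end{enumerate}
\end{theorem}

Item 3) is used only for the perturbation series, in Theorem \ref{th:series} and Example 3.

\begin{lemma}
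\label{lem:line}
Let $\lambda$ be a simple eigenvalue of $A$, with projector $P$ and group inverse $G$. Let $a,b\in\C^n$, $|c|<1$ and $t(\tau)=\tau/(1+c\tau)$. Assume that $\phi\colon\D\to\C$ is continuous, that $\phi(0)=\lambda$, and that $\phi(\tau)$ is a simple eigenvalue of $A+t(\tau)ab^H$ for all $\tau\in\D$. Then
\begin{equation}
\label{eq:bieb}
|b^HGa+c|\le2\;.
\end{equation}
If $b^HPa=0$, then $\phi$ is constant. Otherwise $\phi$ is univalent, it omits the other eigenvalues of $A$, and
\begin{equation}
\label{eq:exp}
\phi(\tau)=\lambda+b^HPa\,\big(\tau-(b^HGa+c)\tau^2+\cdots\big)\;.
\end{equation}
\end{lemma}

\begin{proof}
By simplicity $\phi$ is holomorphic, and $\phi'(0)=b^HPa$ by \eqref{eq:der}. We have
\begin{equation}
\label{eq:det}
\det(zI-A-tab^H)=\det(zI-A)\big(1-tf(z)\big)\;,\qquad f(z)=b^H(zI-A)^{-1}a\;.
\end{equation}
This expression is affine in $t$. Hence a number $z$ which is an eigenvalue for two values of $t$ is an eigenvalue for all $t$. If in addition $z=\phi(\tau_0)$, simplicity forces $\phi=z$ near $\tau_0$, and so on all of $\D$. Therefore either $\phi$ is constant, or it is injective and takes no value in $\Lambda(A)$ for $\tau\ne0$. The second case occurs exactly when $\phi'(0)\ne0$.

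In the second case \eqref{eq:det} gives $f(\phi(\tau))=1/\tau+c$. Inserting \eqref{eq:laurent} we obtain \eqref{eq:exp}, and \eqref{eq:bieb} is Bieberbach's inequality. In the first case $f$ is holomorphic at $\lambda$, with $f(\lambda)=-b^HGa$. Since $\lambda$ remains a simple root of \eqref{eq:det}, we have $1+t(\tau)\,b^HGa\ne0$ on $\D$. This means that $|b^HGa+c|\le1$.
\end{proof}

\begin{definition}
A radius $R>0$ is \emph{admissible} for the simple eigenvalue $\lambda$ of $A$ if there is a continuous function $E\mapsto\lambda(E)$ on the ball $\|E\|<R$ such that $\lambda(0)=\lambda$ and $\lambda(E)$ is a simple eigenvalue of $A+E$. We then denote by $P(E)$, $G(E)$ and $\kappa(E)$ the corresponding projector, group inverse and condition number.
\end{definition}

Since a ball is simply connected, \eqref{eq:w2} shows that $w(A)$ is admissible for every eigenvalue. The next lemma is a form of the separation of pseudospectral components proved in \cite{AB05}. We include a short proof.

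\begin{lemma}
\label{lem:fiber}
Let $R$ be admissible for $\lambda$, and let $\mu$ be a value of $\lambda(\cdot)$. Then $\lambda(E)=\mu$ whenever $\|E\|<R$ and $\mu\in\Lambda(A+E)$. In particular, $\mu=\lambda(E)$ for some $E$ with $\|E\|=\sigma_n(\mu I-A)$, and $\sigma_{n-1}(\mu I-A)\ge R$.
\end{lemma}

\begin{proof}
Put $Q=\mu I-A$ and $Z=\{E\colon\|E\|<R,\ Q-E\ \mbox{is singular}\}$. We first show that $Z$ is connected. For a unit vector $x$ let $E_x=Qxx^H$, so that $\|E_x\|=\|Qx\|$. If $E\in Z$ and $(Q-E)x=0$, then the segment from $E$ to $E_x$ lies in $Z$. Let $v$ be a right singular vector for $\sigma_n(Q)$. After multiplying $x$ by a phase, which does not change $E_x$, we can write $x=v\cos\theta+x'\sin\theta$, with $x'\perp v$ a unit vector and $0\le\theta\le\pi/2$. The quantity $\|Qx\|^2=\sigma_n(Q)^2\cos^2\theta+\|Qx'\|^2\sin^2\theta$ does not increase as $\theta$ decreases to $0$. Thus $E_x$ is joined to $E_v$ within $Z$.

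The subset of $Z$ on which $\lambda(E)=\mu$ is nonempty and closed. It is also open in $Z$, because $\lambda(E)$ is simple. So it equals $Z$, and in particular it contains $E_v$. Finally, let $\Pi$ be the orthogonal projector onto the last two right singular vectors of $Q$. If $\sigma_{n-1}(Q)<R$, then $E=Q\Pi$ belongs to $Z$ and $\lambda(E)=\mu$ is a multiple eigenvalue of $A+E$, which is impossible.
\end{proof}

\section{The resolvent outside disjoint discs}
\label{sec:3}

The usual estimate $\|(zI-A)^{-1}\|\le\sum_j\kappa_j/|z-\lambda_j|$ ignores cancellation between the terms, and it introduces a factor $n$. In this section we replace the sum by a maximum. We start with an interior version of the boundary Schwarz lemma; compare \cite{Os00}.

\begin{lemma}
\label{lem:schur}
Let $\varphi$ be holomorphic on $\D$, with $|\varphi|\le1$. If $|\varphi(\zeta_0)|\ge|\zeta_0|=q$ for some $0<q<1$, then
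\[
1\le|\varphi'(0)|+C_q|\varphi(0)|\;,\qquad C_q=\frac{(1+q)^2}q\;.
\]
\end{lemma}

\begin{proof}
We may assume that $\alpha=|\varphi(0)|<1$. By the Schwarz lemma,
\[
\varphi(\zeta)=\frac{\varphi(0)+\zeta\varphi_1(\zeta)}{1+\overline{\varphi(0)}\,\zeta\varphi_1(\zeta)}\;,\qquad |\varphi_1|\le1\;,\qquad \beta:=|\varphi_1(0)|=\frac{|\varphi'(0)|}{1-\alpha^2}\;.
\]
Let $s=|\zeta_0\varphi_1(\zeta_0)|$. Then $q\le(\alpha+s)/(1+\alpha s)$, and $s\le q(\beta+q)/(1+\beta q)$ by the Schwarz--Pick inequality. Applying the decreasing function $u\mapsto(1-u)/(1+u)$ to both inequalities we get
\[
\frac{1-q}{1+q}\ge\frac{1-\alpha}{1+\alpha}\cdot\frac{1-s}{1+s}\ge\frac{1-\alpha}{1+\alpha}\cdot\frac{1-q^2}{1+2\beta q+q^2}\;.
\]
This rearranges to $1-\beta\le C_q\alpha/(1+\alpha)$. Multiplication by $1-\alpha^2$ gives $1\le|\varphi'(0)|+C_q\alpha-(C_q-1)\alpha^2$, and the claim follows because $C_q>1$.
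\end{proof}

With Section \ref{sec:7} in mind, we state the estimate in an arbitrary normed space.

\begin{theorem}
\label{th:res}
Let $P_1,\dots,P_n$ be elements of a complex normed space, let the discs $\D(\lambda_i,\ell_i)$, $\ell_i>0$, be pairwise disjoint, and put
\[
F(z)=\sum_{j=1}^n\frac{P_j}{z-\lambda_j}\;,\qquad G_i=\sum_{j\ne i}\frac{P_j}{\lambda_j-\lambda_i}\;.
\]
Then, for every $z$ which lies in none of the discs,
\begin{equation}
\label{eq:res}
\|F(z)\|\le\max_i\Big(\|G_i\|+\frac{4\|P_i\|}{\ell_i}\Big)\;.
\end{equation}
\end{theorem}

\begin{proof}
For $0<q\le1$ let $W_q$ be the complement of $\bigcup_i\D(\lambda_i,q\ell_i)$. Let $M$ be the supremum of $\|F\|$ on $W_1$. It is finite, and we may assume that it is positive.

Fix $q<1$. The function $F$ is holomorphic near $W_q$ and vanishes at infinity. By the maximum principle, $\|F\|$ attains its maximum over $W_q$ at a boundary point $z_0=\lambda_i+\ell_i\zeta_0$, where $|\zeta_0|=q$. Since $W_q\supset W_1$, we have $\|F(z_0)\|\ge M$. Choose a linear functional $\omega$ of norm one with $\omega(F(z_0))=\|F(z_0)\|$, and define
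\[
\varphi(\zeta)=\frac\zeta M\,\omega\big(F(\lambda_i+\ell_i\zeta)\big)=\frac{\omega(P_i)}{\ell_iM}-\frac{\omega(G_i)}M\,\zeta+\cdots\;.
\]
As the discs are disjoint, $\varphi$ is holomorphic on the closed unit disc, and the circle $|z-\lambda_i|=\ell_i$ lies in $W_1$. Hence $|\varphi|\le1$ on $\D$. On the other hand $|\varphi(\zeta_0)|\ge q$. By Lemma \ref{lem:schur},
\[
M\le\|G_i\|+C_q\frac{\|P_i\|}{\ell_i}\;.
\]
We take the maximum over $i$ and let $q\to1$, so that $C_q\to4$.
\end{proof}

\section{Estimating the distance to defectivity}
\label{sec:4}

\begin{theorem}
\label{th:main}
Let $A\in\C^{n\times n}$, $n\ge2$, have distinct eigenvalues, and let $g$, $h$ and $\Gamma(A)$ be defined by \eqref{eq:gh}. Then
\begin{equation}
\label{eq:main}
\max\Big\{\frac g2\,,\ \frac h4\,,\ g-8h\Big\}\le\frac1{w(A)}\le g+4h\;.
\end{equation}
In particular, $1\le w(A)\,\Gamma(A)\le18$.
\end{theorem}

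\begin{proof}
Write $w=w(A)$. We prove the four inequalities in turn.

\textit{1) $1/w\le g+4h$.} By the definition of $h$, the discs $\D(\lambda_i,\kappa_i/h)$ are pairwise disjoint. Since $\|P_i\|=\kappa_i$, Theorem \ref{th:res} gives
\begin{equation}
\label{eq:resA}
\|(zI-A)^{-1}\|\le g+4h\qquad\mbox{for}\quad z\notin\bigcup_i\D(\lambda_i,\kappa_i/h)\;.
\end{equation}
If $\|E\|<1/(g+4h)$, all eigenvalues of $A+sE$, $0\le s\le1$, therefore lie in these discs. By continuity each disc contains exactly one of them, so $A+E$ has distinct eigenvalues.

\textit{2) $g\le2/w$.} Apply \eqref{eq:bieb} with $c=0$ to arbitrary vectors such that $\|a\|=w$ and $\|b\|=1$.

\textit{3) $h\le4/w$.} Let $\Omega_i=\{\lambda_i(E)\colon\|E\|<w\}$. These sets are pairwise disjoint. Indeed, if $\lambda_j(E)\in\Omega_i$, then $\lambda_i(E)=\lambda_j(E)$ by Lemma \ref{lem:fiber}, whence $i=j$. Now apply Lemma \ref{lem:line} with $c=0$, $a=wy_i$ and $b=x_i$, for which $b^HP_ia=\kappa_iw$. By Koebe's theorem, $\Omega_i\supset\D(\lambda_i,\kappa_iw/4)$. Hence $(\kappa_i+\kappa_j)w/4\le|\lambda_i-\lambda_j|$ for $i\ne j$.

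\textit{4) $g-8h\le1/w$.} Suppose that $g-8h>1/w$. Choose $i$ and unit vectors $a,b$ with $b^HG_ia=-g$, and let $f$ be as in \eqref{eq:det}. In the variable $\zeta=h(z-\lambda_i)/\kappa_i$ we have $f=p/\zeta+H(\zeta)$, where $|p|\le h$, the function $H$ is holomorphic for $|\zeta|\le1$, and $H(0)=g$. By \eqref{eq:resA}, $|H|\le g+5h$ on the unit circle, and so on $\D$. Harnack's inequality for the nonnegative harmonic function $g+5h-\Re H$ gives $\Re H\ge g-10h/3$ when $|\zeta|=1/4$. Thus, on the corresponding circle $\mathcal C$ of the $z$-plane,
\[
\Re f\ge g-\frac{22}3h>\frac1w\;.
\]
Let $\phi_j(t)=\lambda_j(tab^H)$ for $|t|<w$. By \eqref{eq:det}, each $z\in\mathcal C$ satisfies $z=\phi_j(1/f(z))$ for exactly one $j$, and $j$ is independent of $z$ because $\mathcal C$ is connected. This $\phi_j$ is not constant, so it is univalent by Lemma \ref{lem:line}. Its image is simply connected and contains $\mathcal C$, hence also the disc bounded by $\mathcal C$. On $\mathcal C$ the inverse $\phi_j^{-1}=1/f$ has positive real part, so $\phi_j^{-1}(\lambda_i)\ne0$. But by Lemma \ref{lem:line}, $\phi_j(t)\notin\Lambda(A)$ for $t\ne0$. This is a contradiction.

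Finally, 2) and 3) give $g+4h\le18/w$.
\end{proof}

\begin{remark}
By \eqref{eq:main}, $|1/w(A)-g|\le8h$. So either the classical estimate $1/h$ has the correct order of magnitude, or $g\gg h$, and then $w(A)=g^{-1}(1+\bigo(h/g))$ with an absolute implied constant.
\end{remark}

\begin{remark}
The evaluation of $\Gamma(A)$ requires the eigendecomposition of $A$ and $n$ matrix norms. Once the former is known, a product $G_iv$ costs $\bigo(n^2)$ operations. Since a structured distance is never smaller than $w(A)$, the number $1/\Gamma(A)$ is also a lower bound for the real and the pattern-structured distances of \cite{BGMN14}.
\end{remark}

\subsection{The condition number of the spectral decomposition}

Let $d_i=\min_{j\ne i}|\lambda_i-\lambda_j|$. We measure the error in $P_i$ relative to $\|P_i\|$, and the error in $\lambda_i$ relative to $d_i$. By \eqref{eq:der}, the resulting condition number of the map $A\mapsto(\lambda_i,P_i)_{i=1}^n$ is
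\[
\cond(A)=\max_i\max\Big\{\frac{\kappa_i}{d_i}\,,\ \chi_i\Big\}\;,\qquad \chi_i=\max_{\|E\|=1}\frac{\|G_iEP_i+P_iEG_i\|}{\|P_i\|}\;.
\]

\begin{corollary}
\label{cor:cond}
For every matrix of order $n\ge2$ with distinct eigenvalues,
\[
\frac1{10\cond(A)}\le w(A)\le\frac4{\cond(A)}\;.
\]
\end{corollary}

\begin{proof}
We claim that $\|G_i\|/2\le\chi_i\le2\|G_i\|$. The upper bound is clear. For the lower bound take $E=ab^H$, with $a$ and $b$ unit vectors, and observe that
\[
|b^H(G_iEP_i+P_iEG_i)a|=2\kappa_i\,|b^Hx_i|\,|y_i^Ha|\,|b^HG_ia|\;.
\]
Given two unit vectors, there is a third whose inner products with both have modulus at least $1/\sqrt2$: align the phases and take the bisector. Let $u$ be a left singular vector of $G_i$ for its largest singular value, so that $\|G_i^Hb\|\ge\|G_i\|\,|b^Hu|$. Choose $b$ with $|b^Hx_i|\,|b^Hu|\ge1/2$, and then $a$ with $|y_i^Ha|\,|b^HG_ia|\ge\|G_i^Hb\|/2$. This proves the claim.

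Since $\max_i\kappa_i/d_i\le h\le2\max_i\kappa_i/d_i$, we obtain $\cond(A)\le\max\{2g,h\}$ and $g+4h\le10\cond(A)$. Theorem \ref{th:main} concludes the proof.
\end{proof}

\subsection{A nearly optimal perturbation}

The proof of Theorem \ref{th:main} also tells us where to look for a multiple eigenvalue. Let the pair $(i,j)$ attain $h$, with $\kappa_i\ge\kappa_j$, and put $E_1=y_ix_i^H$. Let $k$ and the unit vectors $a,b$ be such that $|b^HG_ka|=g$, and put $E_2=ab^H$.

\begin{corollary}
At least one of the lines $A+tE_1$ and $A+tE_2$, $t\in\C$, contains a matrix with a multiple eigenvalue for which $|t|\le34\,w(A)$.
\end{corollary}

\begin{proof}
Assume that all matrices on both lines have distinct eigenvalues for $|t|<T$. On the first line, Lemma \ref{lem:line} and Koebe's theorem give $\kappa_iT/4\le|\lambda_i-\lambda_j|$, whence $h\le8/T$. On the second line they give $g\le2/T$. Thus $T\le34/\Gamma(A)\le34\,w(A)$.
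\end{proof}

On each line, the values of $t$ in question are the roots of the discriminant of \eqref{eq:det}, a polynomial in $t$ of degree at most $2n-2$. No search in the complex plane is needed.

\section{Perturbations below the distance to defectivity}
\label{sec:5}

In this section $\lambda$ is a simple eigenvalue of $A$, with projector $P$ and condition number $\kappa$, and $R$ is an admissible radius. When all eigenvalues are simple we can take $R=w(A)$, or the explicit value $R=1/\Gamma(A)$. We denote the trace norm by $\|\cdot\|_{\rm tr}$.

\begin{theorem}
\label{th:dist}
Let $E\in\C^{n\times n}$, of any rank, satisfy $\|E\|=\rho R$ with $\rho<1$. Then
\begin{align}
\|G(E)\|&\le\frac1R\,\frac{2+\rho}{1-\rho^2}\;,\label{eq:d1}\\
\kappa(E)\le\kappa+\|P(E)-P\|_{\rm tr}&\le\kappa\,\frac{1+\rho}{(1-\rho)^3}\;,\label{eq:d2}\\
|\lambda(E)-\lambda-\tr(PE)|&\le\kappa\|E\|\Big(\frac1{(1-\rho)^2}-1\Big)\;.\label{eq:d3}
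\end{align}
In particular, $|\lambda(E)-\lambda|\le\kappa R\,K(\rho)=\kappa\|E\|/(1-\rho)^2$.
\end{theorem}

\begin{proof}
By scaling we may take $R=1$. We use the standard automorphism of the matrix ball which sends $0$ to $E$. Let $D_1=(I-E^HE)^{1/2}$ and $D_2=(I-EE^H)^{1/2}$, and for $\|Z\|<1$ put
\[
\Theta(Z)=E+D_2Z(I+E^HZ)^{-1}D_1\;.
\]
We have $\|\Theta(Z)\|<1$. Indeed, let $x\ne0$ and $y=(I+E^HZ)^{-1}D_1x\ne0$. Then
\[
\begin{pmatrix}E&D_2\\D_1&-E^H\end{pmatrix}\begin{pmatrix}x\\Zy\end{pmatrix}=\begin{pmatrix}\Theta(Z)x\\y\end{pmatrix}\;.
\]
The block matrix is unitary, so $\|x\|^2-\|\Theta(Z)x\|^2=\|y\|^2-\|Zy\|^2>0$.

For unit vectors $u,v$ and $\tau\in\D$ we find
\[
\Theta(\tau uv^H)=E+\frac\tau{1+c\tau}\,ab^H\;,\qquad a=D_2u\;,\quad b=D_1v\;,\quad c=v^HE^Hu\;.
\]
Lemma \ref{lem:line}, applied to $A+E$, gives $|v^H(D_1G(E)D_2+E^H)u|\le2$. Hence $\|D_1G(E)D_2\|\le2+\rho$. Since $\|D_1^{-1}\|\,\|D_2^{-1}\|=1/(1-\rho^2)$, we obtain \eqref{eq:d1}.

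Next write $E=\rho E_0$ with $\|E_0\|=1$, and consider the path $sE_0$, $0\le s\le\rho$. The two terms of $\dot P$ in \eqref{eq:der} have rank at most one. Thus, by \eqref{eq:d1},
\[
\|\dot P(sE_0)\|_{\rm tr}\le2\|G(sE_0)\|\,\kappa(sE_0)\le\frac{K''(s)}{K'(s)}\,\kappa(sE_0)\;.
\]
The function $U(s)=\kappa+\int_0^s\|\dot P\|_{\rm tr}$ satisfies $\kappa(sE_0)\le\kappa+\|P(sE_0)-P\|_{\rm tr}\le U(s)$. Therefore $U'\le(K''/K')U$, and $U(s)\le\kappa K'(s)$. This is \eqref{eq:d2}. Finally,
\[
|\lambda(E)-\lambda-\tr(PE)|=\Big|\int_0^\rho\tr\big((P(sE_0)-P)E_0\big)\,\dd s\Big|\le\kappa\big(K(\rho)-\rho\big)\;,
\]
which is \eqref{eq:d3}. The last assertion follows from $|\tr(PE)|\le\kappa\|E\|$.
\end{proof}

\subsection{Pseudospectra and ill-conditioned pseudoeigenvalues}

Assume again that $A$ has distinct eigenvalues. For $0<\eps<w(A)$, the open $\eps$-pseudospectrum is the disjoint union of the sets $\Omega_i(\eps)=\{\lambda_i(E)\colon\|E\|<\eps\}$. The quantity minimized in \cite{BGMN14}, in the complex case and starting from $\lambda_i$, is
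\[
r_i(\eps)=\min_{\|E\|_F\le\eps}\frac1{\kappa_i(E)}\;.
\]

\begin{corollary}
\label{cor:r}
Let $\eps=\rho\,w(A)$ with $0<\rho<1$. Then
\begin{equation}
\label{eq:incl}
\D\Big(\lambda_i,\frac{\kappa_i\eps}{(1+\rho)^2}\Big)\subset\Omega_i(\eps)\subset\D\Big(\lambda_i,\frac{\kappa_i\eps}{(1-\rho)^2}\Big)\;,\qquad r_i(\eps)\ge\frac{(1-\rho)^3}{1+\rho}\,r_i(0)\;.
\end{equation}
Moreover, let $r_0=\min_ir_i(0)$, and let $E$ be any matrix such that $A+E$ has an eigenvalue with unit right and left eigenvectors satisfying $|y^Hx|\le\delta<r_0/2$. Then
\begin{equation}
\label{eq:cert}
w(A)\le\frac{\|E\|}{1-(2\delta/r_0)^{1/3}}\;.
\end{equation}
\end{corollary}

\begin{proof}
The first inclusion follows from Lemma \ref{lem:line} and Theorem \ref{th:univ}, item 2), in the direction $y_ix_i^H$. The rest of \eqref{eq:incl} follows from Theorem \ref{th:dist}, since $\|E\|\le\|E\|_F$. Inequality \eqref{eq:cert} is trivial if $\|E\|\ge w(A)$. Otherwise \eqref{eq:d2} gives $\delta\ge r_0(1-\|E\|/w(A))^3/2$, which is the same inequality.
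\end{proof}

The outer inclusion in \eqref{eq:incl} is the Bauer--Fike inclusion with $(1-\rho)^{-2}$ in place of the factor $n$. Inequality \eqref{eq:cert} turns any output of the method of \cite{BGMN14}, stopped at a threshold $\delta<r_0/2$, into a rigorous upper bound for the complex distance. It does not assume that the minimizer is global or that the coalescence is generic, and it does not involve $\|A\|$.

\subsection{The perturbation series}

\begin{theorem}
\label{th:series}
Let $\|E\|=1$, and let $\lambda(tE)=\lambda+\sum_{k\ge1}\lambda^{(k)}t^k$ for $|t|<R$. Then
\[
|\lambda^{(k)}|\le\e\,k\,\kappa\,R^{1-k}\;,\qquad k\ge1\;.
\]
If $E$ has rank one, the factor $\e$ can be omitted.
\end{theorem}

\begin{proof}
Take $R=1$. The rank-one case follows from Lemma \ref{lem:line} and de Branges' theorem. In general $\psi(t)=\lambda(tE)-\lambda$ is not univalent. We follow Littlewood's argument through integral means \cite[Chapter 2]{Du83}, with Weyl's inequality in place of univalence. We may assume that $\psi$ is not constant and that $k\ge2$.

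Fix $0<\rho<1$. For $z\ne0$ let $t_1,\dots,t_m$ be the solutions of $\psi(t)=z$ in $|t|<\rho$, repeated according to multiplicity, and let $\mathcal N(z)=\sum_j\log(\rho/|t_j|)$. We claim that
\begin{equation}
\label{eq:count}
\mathcal N(z)\le\log^+\frac\rho{K^{-1}(|z|/\kappa)}\;.
\end{equation}
Suppose that $m\ge1$, and put $\mu=\lambda+z$ and $s=\sigma_n(\mu I-A)$. By Lemma \ref{lem:fiber} and Theorem \ref{th:dist} we have $|z|\le\kappa K(s)$, so that $s>0$, and $\sigma_{n-1}(\mu I-A)\ge1$. Hence $T=E(\mu I-A)^{-1}$ satisfies $\sigma_1(T)\le1/s$ and $\sigma_j(T)\le1$ for $j\ge2$. The polynomial $\det(\mu I-A-tE)$ is the product of $z-\psi(t)$ and a function holomorphic on $\D$. So the numbers $1/t_j$ occur, with their multiplicities, among the eigenvalues of $T$. By Weyl's inequality \cite[Theorem 3.3.2]{HJ91},
\[
\prod_{j=1}^m\frac1{|t_j|}\le\prod_{j=1}^m\sigma_j(T)\le\frac1s\;.
\]
Thus $\mathcal N(z)\le\log(\rho/s)$, which proves \eqref{eq:count}.

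Jensen's formula for $\psi-z$, averaged over the circle $|z|=u$, gives
\[
\frac1{2\pi}\int_0^{2\pi}\log^+\frac{|\psi(\rho\e^{\iu\theta})|}u\,\dd\theta=\frac1{2\pi}\int_0^{2\pi}\mathcal N(u\e^{\iu\theta})\,\dd\theta\;.
\]
We integrate over $u\in(0,\infty)$, using $\int_0^\infty\log^+(x/u)\,\dd u=x$ on the left, and \eqref{eq:count} with $u=\kappa K(s)$ on the right. The result is
\[
\frac1{2\pi}\int_0^{2\pi}|\psi(\rho\e^{\iu\theta})|\,\dd\theta\le\kappa\int_0^\rho K'(s)\log\frac\rho s\,\dd s=\frac{\kappa\rho}{1-\rho}\;.
\]
By Cauchy's formula, $|\lambda^{(k)}|\le\kappa\rho^{1-k}/(1-\rho)$. The choice $\rho=1-1/k$ gives the assertion.
\end{proof}

We do not know whether the factor $\e$ can be omitted for all $E$.

\section{Illustrative examples}
\label{sec:6}

For a normal matrix with smallest eigenvalue gap $d$ we have $g=1/d$, $h=2/d$ and $w(A)=d/2$, so that $w(A)\Gamma(A)=9/2$. For a $2\times2$ matrix with gap $d$ and condition numbers $\kappa$ we have $\Gamma(A)=9\kappa/d$, whereas $\kappa\|G_i\|=\kappa^2/d$. Here the radius $1/(\kappa_i\|G_i\|)$ mentioned in the Introduction is too small by a factor of order $\kappa$.

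The remaining examples come from a construction which turns a scalar rational function into a family of matrices. Let $E_0=e_ne_1^\tp$. For a rational function $f$, let $v(f)$ be the largest modulus of $f$ at a finite zero of $f'$, with $v(f)=0$ if there is no such zero.

\begin{lemma}
\label{lem:real}
Let $f(z)=\sum_{j=1}^np_j/(z-z_j)$, where the $z_j$ are distinct, $p_j\ne0$ and $\sum_jp_j=0$. There are matrices $A_N\in\C^{n\times n}$, $N\ge1$, with eigenvalues $Nz_j$, which have the following properties.
\begin{enumerate}
\item[1)] For $t\ne0$, the eigenvalues of $A_N+tE_0$ are $N$ times the solutions of $tf(z)=1$.
\item[2)] As $N\to\infty$, $\kappa_j/N\to|p_j|$ and $\|G_i\|\to\big|\sum_{j\ne i}p_j/(z_j-z_i)\big|$. The last number is the modulus of the constant term in the Laurent expansion of $f$ at $z_i$.
\item[3)] $\liminf_{N\to\infty}w(A_N)\ge1/v(f)$.
\end{enumerate}
\end{lemma}

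\begin{proof}
We have $f(z)=c^\tp(zI-\operatorname{diag}(z_j))^{-1}b$, with $c=(1,\dots,1)^\tp$ and $b=(p_1,\dots,p_n)^\tp$. Since $c^\tp b=0$, a change of basis gives a matrix $T$, with eigenvalues $z_j$, such that $f(z)=e_1^\tp(zI-T)^{-1}e_n$. Put
\[
A_N=N\,\Sigma T\Sigma^{-1}\;,\qquad \Sigma=\operatorname{diag}(N^{1/2},1,\dots,1,N^{-1/2})\;.
\]
Conjugation by $\Sigma$ multiplies the $(1,n)$ entry of a matrix by $N$, and the other entries by at most $N^{1/2}$. Hence the projectors of $A_N$ satisfy $P_j/N\to p_je_1e_n^\tp$, which gives 2). Similarly, $(A_N+E)/N$ is similar to
\[
T+N^{-1}\Sigma^{-1}E\Sigma=T+E_{n1}E_0+\bigo(N^{-1/2}\|E\|)\;,
\]
and the remainder vanishes when $E=tE_0$. Together with \eqref{eq:det}, this gives 1). If $w(A_N)$ has a finite limit $w_*$ along a subsequence, the same formula and compactness give a number $t$, with $|t|\le w_*$, for which $T+tE_0$ has a multiple eigenvalue. Then $t\ne0$, and $1/t$ is a critical value of $f$ by \eqref{eq:det}. This proves 3).
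\end{proof}

\subsection*{Example 1: the term $g$ is needed, and the constant $1$ is optimal}

For $n\ge3$ take
\[
f(z)=\sum_{j=1}^{n-1}\frac{2^j}{z-2^j}-\frac{2^n-2}{z+2^n}\;.
\]
By Lemma \ref{lem:real}, $h\to3$ as $N\to\infty$. For the eigenvalue $2N$,
\[
\|G_1\|\to\sum_{j=2}^{n-1}\frac{2^j}{2^j-2}+\frac{2^n-2}{2^n+2}>n-2\;.
\]
For large $N$ we thus have $h\le4$ and $g\ge n-2$, so that $w(A_N)\,h\le8/(n-2)$ by Theorem \ref{th:main}. The estimate $1/h$ is too large by a factor of order $n$, which is the largest order allowed by the Bauer--Fike bound. For large $n$ the same matrices satisfy $w(A_N)\Gamma(A_N)\le(g+4h)/(g-8h)=1+\bigo(1/n)$.

\subsection*{Example 2: the term $h$ is needed}

Take $f(z)=z/(z^3-1)$. Its three residues have modulus $1/3$. The constant term of $f$ at $z=1$ vanishes, and by rotational symmetry so do the other two. Hence $g\to0$, while $h\to2/(3\sqrt3)$ and $w(A_N)\le4/h$ stays bounded. Since $\|S_i\|_F\le2\|G_i\|$, the extrapolated value $1/(2\|S_i\|_F)$ tends to infinity for every $i$.

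\subsection*{Example 3: there is no such estimate for a single eigenvalue}

Take $f(z)=(1-\mu z^2)/(z(1-z^4))$ with $\mu>1$, and consider the eigenvalue $\lambda=0$ of $A_N$. Here $\|G\|\to0$, and the ratio of $\kappa$ to the distance from the other eigenvalues tends to $1$. On the other hand, $\lambda(tE_0)=N(t-\mu t^3+\cdots)$. By Theorem \ref{th:series}, every admissible radius satisfies $R^2\le(3+o(1))/\mu$, which is arbitrarily small. So the early collision of $\lambda$ is not visible in its own first-order data. Theorem \ref{th:main} says that it must be visible in the data of some other eigenvalue.

\subsection*{Example 4: the constant $18$ and Theorem \ref{th:dist} are optimal}

The following proposition is proved in Appendix \ref{sec:A}.

\begin{proposition}
\label{prop:koebe}
There is a sequence of matrices of increasing order, each with distinct eigenvalues and with $\lambda=0$ among them, along which
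\[
w(A)\to1\;,\qquad g\to2\;,\qquad h\to4\;,\qquad \frac{\lambda(tE_0)}\kappa\to K(t)\;,
\]
the last limit being locally uniform in $\D$.
\end{proposition}

Along this sequence $w(A)\Gamma(A)\to18$. Moreover, the function $\psi(t)=\lambda(tE_0)$ satisfies, by \eqref{eq:der} and \eqref{eq:exp},
\[
e_1^\tp P(tE_0)e_n=\psi'(t)\;,\qquad e_1^\tp G(tE_0)e_n=-\frac{\psi''(t)}{2\psi'(t)}\;.
\]
Take $R=w(A)$ and $E=\rho\,w(A)E_0$. Then, for each fixed $\rho$, the bounds \eqref{eq:d1}--\eqref{eq:d3} are attained in the limit. As $\|E_0\|_F=1$, the same is true of the outer radius and of the bound on $r_i(\eps)$ in \eqref{eq:incl}. It is also true of the rank-one bound in Theorem \ref{th:series}.

\section{Extension to different structures}
\label{sec:7}

Let $B\in\C^{n\times m_1}$ and $C\in\C^{m_2\times n}$, and equip $\C^{m_1}$ and $\C^{m_2}$ with arbitrary norms. In this section $\|\cdot\|$ denotes the induced norms of matrices acting between these two spaces. We define
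\begin{align*}
w_{B,C}(A)&=\inf\{\|\Delta\|\colon\Delta\in\C^{m_1\times m_2},\ A+B\Delta C\ \mbox{has a multiple eigenvalue}\}\;,\\
\Gamma_{B,C}(A)&=\max_i\Big(\|CG_iB\|+\frac{8\|CP_iB\|}{d_i}\Big)\;,
\end{align*}
where $\inf\emptyset=\infty$ and, as before, $d_i=\min_{j\ne i}|\lambda_i-\lambda_j|$.

\begin{theorem}
\label{th:struct}
If $A$ has distinct eigenvalues and $n\ge2$ then, with the convention $1/\infty=0$,
\[
\frac1{w_{B,C}(A)}\le\Gamma_{B,C}(A)\le\frac{34}{w_{B,C}(A)}\;.
\]
\end{theorem}

\begin{proof}
The discs $\D(\lambda_i,d_i/2)$ are pairwise disjoint. By Theorem \ref{th:res}, the function $F(z)=C(zI-A)^{-1}B$ has norm at most $\Gamma_{B,C}(A)$ outside them. Now
\[
\det(zI-A-B\Delta C)=\det(zI-A)\det\big(I-\Delta F(z)\big)\;.
\]
So if $\|\Delta\|\,\Gamma_{B,C}(A)<1$, the eigenvalues of $A+sB\Delta C$, $0\le s\le1$, stay in the discs, one in each. This proves the first inequality.

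For the second, let $0<R<w_{B,C}(A)$. Take a unit vector $u\in\C^{m_1}$ and a functional $\omega$ of norm one on $\C^{m_2}$, written as a row vector. Then $\Delta=\tau R\,u\omega$ has norm less than $R$ for $\tau\in\D$. Lemma \ref{lem:line}, with $c=0$, $a=RBu$ and $b^H=\omega C$, and Koebe's theorem give
\[
R\,|\omega CG_iBu|\le2\;,\qquad R\,|\omega CP_iBu|\le4d_i\;.
\]
Taking suprema over $u$ and $\omega$ we obtain $R\,\Gamma_{B,C}(A)\le34$.
\end{proof}

The choice $B=C=I$ covers every induced norm, for instance the $1$-norm and the $\infty$-norm. If $B$ and $C$ select coordinates, we obtain the perturbations supported on a prescribed set of rows and a prescribed set of columns. If $A$ is a companion matrix and only its coefficient row is perturbed, we obtain the distance from a monic polynomial to the monic polynomials of the same degree with a multiple root, in any norm on the coefficients.

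Real perturbations and general sparsity patterns are not of this form. Our upper bounds use a full complex disc of rank-one perturbations in a direction determined by $A$, and those structures need not contain it.

\appendix

\section{Proof of Proposition \ref{prop:koebe}}
\label{sec:A}

Let $U_m$ be the monic polynomial defined by $U_m(2\cos\theta)=\sin((m+1)\theta)/\sin\theta$, and put $\Phi_m=U_m/U_{m-1}$ for $m\ge2$. This function has simple poles at the points $2\cos(j\pi/m)$, $1\le j\le m-1$, and $\Phi_m(\xi)=\xi+\bigo(1/\xi)$ at infinity.

We first show that
\begin{equation}
\label{eq:crit}
\limsup_{m\to\infty}v(\Phi_m)\le1\;.
\end{equation}
Differentiating the identity $\Phi_m(2\cos\theta)=\cos\theta+\sin\theta\cot m\theta$ gives
\[
(\xi^2-4)\,\Phi_m'=(2m+1)\,\xi\,\Phi_m-2m\,\Phi_m^2-2(m+1)\;.
\]
At a critical point $\xi$ we therefore have
\[
\xi=\frac{2\sqrt{m(m+1)}}{2m+1}\Big(u+\frac1u\Big)\;,\qquad u=\sqrt{\frac m{m+1}}\;\Phi_m(\xi)\;.
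\]
If \eqref{eq:crit} failed, there would be critical points, for arbitrarily large $m$, at a distance at least $\eta>0$ from $[-2,2]$. Outside this segment write $\xi=s+1/s$ with $|s|<1$. Then
\[
\Phi_m(\xi)-\frac1s=\frac{s^{2m-1}(1-s^2)}{1-s^{2m}}\;,
\]
which tends to zero uniformly at distance at least $\eta/2$ from the segment. By Cauchy's estimate, $\Phi_m'$ converges uniformly, at distance at least $\eta$, to the derivative of $1/s$ with respect to $\xi$. This derivative equals $1/(1-s^2)$ and has modulus at least $1/2$. We have reached a contradiction, and \eqref{eq:crit} is proved.

Let $\xi_m=2\cos(\pi/(m+1))$, a simple zero of $\Phi_m$, and define $f_m(z)=\Phi_m(\xi_m+1/z)$. This function has $m$ simple poles and a simple zero at infinity, and $v(f_m)\le v(\Phi_m)$. Near the origin $f_m(z)=1/z+\xi_m+\bigo(z)$, and $\xi_m\to2$. The pole corresponding to $j=m-1$ tends to $-1/4$.

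The sum $p$ of the residues of $f_m$ is not zero, so we add a distant pole and consider
\[
f_{m,L}(z)=f_m(z)-\frac p{z-L}\;.
\]
For fixed $m$ we have $\limsup_{L\to+\infty}v(f_{m,L})\le v(f_m)$. To see this, let $z_L$ be critical points at which $|f_{m,L}|$ is bounded away from zero. They satisfy $f_m'(z_L)=-p/(z_L-L)^2$. Along a subsequence, either $z_L-L$ or $z_L$ is bounded. The first case is impossible, because then the left-hand side tends to zero and the right-hand side does not. In the second case the right-hand side tends to zero. Every limit point of $z_L$ is then a critical point of $f_m$, and the critical values converge along the corresponding subsequence.

Now choose $L=L_m$ large, apply Lemma \ref{lem:real} to $f_{m,L}$, and choose $N=N_m$ large. We obtain matrices of order $m+1$ with the eigenvalue $\lambda=0$, for which $\kappa/N\to1$ and
\[
\liminf_{m\to\infty}w(A)\ge1\;,\qquad \liminf_{m\to\infty}g\ge2\;,\qquad \liminf_{m\to\infty}h\ge4\;.
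\]
The bound on $g$ comes from the constant term at the origin, and the bound on $h$ from the pole near $-1/4$. Since $g\le2/w(A)$ and $h\le4/w(A)$ by Theorem \ref{th:main}, the three limits exist and equal $1$, $2$ and $4$.

Finally, by Lemmas \ref{lem:line} and \ref{lem:real}, the function $\lambda(tE_0)/N$ is univalent for $|t|<w(A)$. It has the expansion $t+(\xi_m+p/L)t^2+\cdots$, and its second coefficient tends to $2$ if $L_m$ grows fast enough. By the compactness statement and item 1) of Theorem \ref{th:univ}, it converges to $K$ locally uniformly in $\D$. \qed

\end{document}
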